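# SHARP MESH CONDITIONS FOR GENERIC CONVERGENCE OF FULL-FRAME MESH ADAPTIVE DIRECT SEARCH TO LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fine the mesh must be for the poll step of mesh adaptive direct search (MADS) to find local minimizers in $\mathbb{R}^n$, $n\ge2$. The algorithm has no search step and refines the mesh only after every mesh point within the poll radius has failed. Its mesh and poll sizes satisfy $\Delta^m=(\Delta^p)^q$ with $q>1$. Let the objective be any Lipschitz function on a compact set with nonempty hypertangent cones. If $q\ge n+1$, then for almost every linear perturbation of the objective, every run converges to a strict local minimizer. For each $q<n+1$ this can fail on an open set of perturbations. The exceptional perturbations have Hausdorff dimension at most $\min\{n,\,n-1+n/(q-1)\}$, and this bound is optimal. For weakly convex Lipschitz objectives on convex bodies, and almost every orientation of the mesh, $q>2-1/n$ suffices and $q<2-1/n$ does not. We also show that dense refining directions alone do not imply second-order stationarity.

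**Key words.** mesh adaptive direct search, derivative-free optimization, nonsmooth optimization, local minimizers, generic convergence, Hausdorff dimension

## 1. Introduction

We study mesh adaptive direct search (MADS) on the family of problems

$$\min_{x\in\Omega} f_a(x),\qquad f_a(x)=f(x)-a^Tx, \tag{1.1}$$

where $\Omega\subset\mathbb{R}^n$ is compact, $n\ge2$, and $f$ is Lipschitz. The vector $a$ is called the *tilt*. The algorithm can only test membership in $\Omega$ and compare objective values.

Audet and Dennis [6] introduced MADS and showed that dense refining directions lead to Clarke stationary points. For Lipschitz functions this conclusion can be empty, since every point may be Clarke stationary for every small tilt [8]. Abramson and Audet [2], following [1], sought more: second-order stationarity for $C^{1,1}$ objectives, and strict local optimality on convex sets when the Hessian is nonsingular. Their hypothesis on the algorithm was again density of the refining directions. Section 5.1 shows that this hypothesis is insufficient. The question behind their work therefore remains: when does polling find a local minimizer?

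Other work requires more of the problem or of the algorithm. The second-order results for direct and random search in [14, 17] concern smooth unconstrained problems. The covering step of Audet, Bouchet and Bourdin [5] gives local optimality under very weak assumptions and without a tilt, but it does so by sampling densely in a ball whose radius does not shrink. The theory of almost every tilt in [9, 10] uses semialgebraic structure and active manifolds, and the convergence results of [9] also use weak convexity. Even on a semialgebraic Lipschitz function, the subgradient method with bounded noise can approach a nonminimizer for an open set of tilts [16].

We answer the question for the most thorough MADS poll, in which an iteration fails only if no mesh point within the poll radius is an improvement. The answer depends on the exponent $q$ in the relation $\Delta^m=(\Delta^p)^q$ between mesh size and poll size. Call a tilt *exceptional* if some run, from some starting point, fails to converge to a strict local minimizer.

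- For Lipschitz objectives on compact sets with nonempty hypertangent cones, the exceptional tilts have measure zero for all problems **if and only if $q\ge n+1$**. The supremum of their Hausdorff dimensions is $\min\{n,\,n-1+n/(q-1)\}$ (Theorem 4.4 and Corollary 5.2). No smoothness, Clarke regularity or semialgebraicity is assumed.
- For weakly convex Lipschitz objectives on convex bodies, **$q>2-1/n$ suffices** for almost every tilt and almost every mesh orientation (Theorem 4.6). This includes $C^{1,1}$ objectives and the customary exponent $q=2$. The statement fails for $q<2-1/n$ (Section 5.2).

To our knowledge, the first result is the first guarantee of generic convergence to local minimizers of arbitrary Lipschitz functions by polling alone. Its price is a number of trial points that grows as the mesh is refined. The positive results therefore do not apply to LTMADS [6] or OrthoMADS [3]. Section 5.2 shows that such growth cannot be avoided with predetermined frames.

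Section 2 states the algorithm and Section 3 gives its basic properties. Section 4 proves the convergence theorems, Section 5 contains the counterexamples, and Section 6 concludes.

**Notation.** $B(x,r)$ is the closed Euclidean ball, $e_1,\dots,e_n$ are the coordinate vectors, $|A|$ is Lebesgue outer measure, and $\dim_H$ is Hausdorff dimension. The letter $C$ denotes a positive constant that may change between occurrences. A point $\hat x\in\Omega$ has *quadratic growth* if $f_a(y)\ge f_a(\hat x)+\|y-\hat x\|^2/C$ for all $y\in\Omega$ near $\hat x$. We use the theorems of Rademacher and Alexandrov and the area formula as in [12].

## 2. Mesh Adaptive Direct Search with Full Frames

Fix an integer $\tau\ge2$, a real number $q>1$ and an orthogonal matrix $G$. Put $\lambda=\tau^{-1/q}$. At *level* $j\ge0$ the mesh size and the poll size are

$$\delta_j=\tau^{-j},\qquad r_j=\lambda^j,\qquad\text{so that }\delta_j=r_j^q .$$

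**Definition 2.1.** *The* full frame *of level $j$ about $x$ is*
$$P_j(x)=\big((x+\delta_jG\mathbb{Z}^n)\cap B(x,r_j)\big)\setminus\{x\}.$$
*A point $x\in\Omega$ is a* minimal frame center *of level $j$ if $f_a(y)\ge f_a(x)$ for all $y\in P_j(x)\cap\Omega$.*

**FULL-FRAME MADS**

- INITIALIZATION: Choose $x_0\in\Omega$ and an integer $\ell_0\ge0$.
- POLL: If $x_k$ is a minimal frame center of level $\ell_k$, the iteration is *unsuccessful* and $x_{k+1}=x_k$. Otherwise it is *successful*, and $x_{k+1}$ is any point of $P_{\ell_k}(x_k)\cap\Omega$ with $f_a(x_{k+1})<f_a(x_k)$.
- UPDATE: After an unsuccessful iteration, set $\ell_{k+1}=\ell_k+1$. After a successful one, choose $\ell_{k+1}\in\{\ell_k,\max(\ell_k-1,0)\}$.

This is an instance of MADS [6] with $D=G[I\ \ {-I}]$, $\Delta_k^m=\delta_{\ell_k}$, $\Delta^p_k=r_{\ell_k}$ and an empty search step. A *run* is any sequence obeying these rules. Statements about every run therefore cover all starting points and levels, all poll orders, opportunistic and complete polling, and all coarsening decisions. For fixed $\tau,q,G$, we write $X(f,\Omega)$ for the set of exceptional tilts.

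## 3. Basic Convergence Properties

We assume throughout:

**A1.** $\Omega$ is nonempty and compact, and has a hypertangent vector at each of its points. That is, for each $x\in\Omega$ there are $v_x\in\mathbb{R}^n$ and $\epsilon_x>0$ such that $y+tw\in\Omega$ whenever $y\in\Omega$, $\|y-x\|<\epsilon_x$, $\|w-v_x\|<\epsilon_x$ and $0<t<\epsilon_x$.

**A2.** $f$ is $L$-Lipschitz on $\Omega$.

Every convex body, meaning a compact convex set with nonempty interior, satisfies A1. The first lemma is the standard mesh argument of [6].

**Lemma 3.1.** *Every run has an unsuccessful iteration at each level $j\ge\ell_0$.*

*Proof.* If the levels were bounded by $J$, the iterates would lie in the finite set $\Omega\cap(x_0+\delta_JG\mathbb{Z}^n)$. Only finitely many iterations could then succeed, and the levels would be unbounded. The level increases only after a failure, and then by one. ∎

**Definition 3.2.** *A point $x\in\Omega$ is an $(r,\varepsilon)$-minimizer if $f_a(x)\le f_a(y)+\varepsilon$ for all $y\in\Omega\cap B(x,r)$.*

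**Lemma 3.3.** *There is a $\kappa$ such that, for all small $\delta>0$ and all $y\in\Omega$, the set $\Omega\cap B(y,\kappa\delta)$ contains a ball of radius $\sqrt n\,\delta$. Consequently $|\partial\Omega|=0$, and for large $j$ every minimal frame center of level $j$ is an $\big(r_j-\kappa\delta_j,\ (L+\|a\|)\kappa\delta_j\big)$-minimizer.*

*Proof.* Cover $\Omega$ by finitely many of the neighborhoods in A1. If $y$ lies in the neighborhood of $x$, take the ball centered at $y+tv_x$ with $t=2\sqrt n\,\delta/\epsilon_x$. This proves the first assertion. It follows that $\partial\Omega$ has no density point, so it is null. Finally, a ball of radius $\sqrt n\,\delta_j$ meets every translate of $\delta_jG\mathbb{Z}^n$. Each $y\in\Omega$ is thus within $\kappa\delta_j$ of a feasible mesh point, which gives the last assertion. ∎

**Lemma 3.4.** *Let $\hat x$ be a strict local minimizer of (1.1). If $x_k\to\hat x$ and $\ell_k\to\infty$ along a subsequence of a run, then both limits hold for the whole run.*

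*Proof.* Choose $s>0$ such that $\hat x$ is the unique minimizer on $\Omega\cap B(\hat x,2s)$, and take any $J$ with $r_J\le s$. For small $\gamma>0$, the set
$$U=\{y\in\Omega\cap B(\hat x,2s): f_a(y)\le f_a(\hat x)+\gamma\}$$
has diameter less than $\delta_J\le s$. Some iteration has $x_k\in U$ and $\ell_k\ge J$. Both properties persist. Indeed, an improving step of length at most $s$ from $U$ ends in $U$, and no iteration of level $J$ can succeed, since its step would have length at least $\delta_J$. As $J$ is arbitrarily large, the result follows. ∎

## 4. New Local Optimality Results

Section 4.1 estimates the set of tilts for which distant points have nearly optimal values. Section 4.2 applies this estimate to Lipschitz problems. Section 4.3 treats weakly convex problems by a different method.

### 4.1. Near Ties

For a nonempty compact set $K\subseteq\Omega$, let $T(K,s,\varepsilon)$ be the set of tilts $a$ for which there are $y,z\in K$ with

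$$\|y-z\|\ge s,\qquad \max\{f_a(y),f_a(z)\}\le\min_Kf_a+\varepsilon .$$

The following is a continuous analogue of the isolation lemmas of combinatorial optimization [7, 18].

**Lemma 4.1.** *If $K$ lies in a ball of radius $r$ and $A\subset\mathbb{R}^n$ has diameter $d$, then*
$$|T(K,s,\varepsilon)\cap A|\le 18n^2\,d^{\,n-1}\,r\varepsilon/s^2 .$$

*Proof.* Translate the ball to the origin. The function $\varphi(a)=-\min_Kf_a$ is then convex and $r$-Lipschitz. Put $t=3\sqrt n\,\varepsilon/s$ and
$$D_i(a)=\varphi(a+te_i)+\varphi(a-te_i)-2\varphi(a)\ge0 .$$
Let $a\in T(K,s,\varepsilon)$. After possibly exchanging $y$ and $z$, some coordinate satisfies $y_i-z_i\ge s/\sqrt n$. Since $\varphi(a+te_i)\ge\varphi(a)-\varepsilon+ty_i$ and $\varphi(a-te_i)\ge\varphi(a)-\varepsilon-tz_i$, we get $D_i(a)\ge\varepsilon$.

The integral of $D_i$ over a segment parallel to $e_i$ is the difference of two integrals of $\varphi(\cdot+te_i)-\varphi$ over segments of length $t$. It is therefore at most $2rt^2$. So $\{D_i\ge\varepsilon\}$ meets each line parallel to $e_i$ in a set of length at most $2rt^2/\varepsilon=18nr\varepsilon/s^2$. Apply Fubini's theorem in a cube of side $d$ containing $A$, and sum over $i$. ∎

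We also record a standard consequence of Alexandrov's theorem.

**Lemma 4.2.** *For almost every $a$, every local minimizer of (1.1) has quadratic growth.*

*Proof.* Consider the countably many convex functions $\varphi_B(a)=-\min_{\Omega\cap B}f_a$, where $B$ is a ball with rational center and radius that meets $\Omega$. At almost every $a$, all of them have second-order expansions. A local minimizer $\hat x$ minimizes $f_a$ on some $\Omega\cap B$ with $\hat x\in\operatorname{int}B$. Then $\hat x=\nabla\varphi_B(a)$, and for some $H>0$ and all small $u$,
$$\varphi_B(a+u)\le\varphi_B(a)+u^T\hat x+\tfrac H2\|u\|^2 .$$
For $y\in\Omega$ near $\hat x$, take $u=(y-\hat x)/H$ and use $\varphi_B(a+u)\ge u^Ty-f_a(y)$. This gives $f_a(y)\ge f_a(\hat x)+\|y-\hat x\|^2/(2H)$. ∎

### 4.2. Convergence on Lipschitz Problems

It suffices to consider tilts with $\|a\|\le\rho$, for an arbitrary integer $\rho$. Put $\varepsilon_j=(L+\rho)\kappa\delta_j$ and $\theta=\lambda(1-\lambda)/4$. Then

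$$\theta\le\tfrac1{16},\qquad \theta+\lambda\le1-3\theta,\qquad 2\theta\le(1-3\theta)\lambda. \tag{4.1}$$

A *$j$-minimizer* is a $((1-\theta)r_j,\varepsilon_j)$-minimizer. By Lemma 3.3, minimal frame centers of level $j$ are $j$-minimizers when $j$ is large. We call $x$ *$j$-isolated* if the set

$$W_j(x)=\{y\in\Omega\cap B(x,(1-3\theta)r_j): f_a(y)\le f_a(x)\}$$

is contained in $B(x,\theta r_j)$. We define three subsets of $B(0,\rho)$.

- $E_j$ is the set of tilts having a $j$-minimizer that is not $j$-isolated.
- For $J\le j$, $E_{J,j}\subseteq E_j$ is the set of tilts for which some such point is also an $(r_J/2,\varepsilon_j)$-minimizer.
- $\mathcal E_J=\bigcup_{j\ge J}E_{J,j}$.

**Proposition 4.3.** *If $\|a\|\le\rho$ and $a\notin\mathcal E_J$ for infinitely many $J$, then every run converges to a strict local minimizer of (1.1), and $\ell_k\to\infty$.*

*Proof.* Fix a run and a large $J\ge\ell_0$ with $a\notin\mathcal E_J$. For $N>J$, let $k_N$ be the first unsuccessful iteration of level $N$. For $J\le j<N$, let $k_j$ be the last iteration of level $j$ before $k_N$. Since levels change by at most one, iteration $k_j$ is unsuccessful, and all iterations $k$ with $k_j<k\le k_N$ have level greater than $j$. In particular $z_j=x_{k_j}$ is a $j$-minimizer.

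We first observe that

$$\text{if } z_j \text{ is } j\text{-isolated, then } x_k\in W_j(z_j)\ \text{ for } k_j\le k\le k_N. \tag{4.2}$$

Indeed, by (4.1), a step of length at most $\lambda r_j$ from $B(z_j,\theta r_j)$ ends in $B(z_j,(1-3\theta)r_j)$, and the objective never increases.

Let $m$ minimize $f_a$ on $\Omega\cap B(z_J,(1-3\theta)r_J)$. We show by induction that, for $J\le j\le N$, the point $z_j$ is $j$-isolated and $m\in W_j(z_j)$. For $j=J$ this follows from $a\notin E_{J,J}$. Suppose it holds up to some $j<N$. By (4.2) and (4.1),
$$\|z_{j+1}-m\|\le2\theta r_j\le(1-3\theta)r_{j+1},$$
so $f_a(z_{j+1})\le f_a(m)+\varepsilon_{j+1}$. Applying (4.2) at level $J$ gives $\|z_{j+1}-z_J\|\le\theta r_J$. Hence $B(z_{j+1},r_J/2)$ lies in the ball on which $m$ is optimal. It follows that $m\in W_{j+1}(z_{j+1})$ and that $z_{j+1}$ is an $(r_J/2,\varepsilon_{j+1})$-minimizer. Since $a\notin E_{J,j+1}$, the point $z_{j+1}$ is $(j+1)$-isolated. This completes the induction.

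For each $N$ we have thus found a point $m_N$ that minimizes $f_a$ on $\Omega\cap B(m_N,3r_J/4)$ and lies within $\theta r_N$ of an iterate of level $N$. Let $\hat x$ be a limit point of $\{m_N\}$. By continuity, $\hat x$ minimizes $f_a$ on $\Omega\cap B(\hat x,r_J/2)$.

For every large $j$, the point $\hat x$ is both a $j$-minimizer and an $(r_J/2,\varepsilon_j)$-minimizer, so it is $j$-isolated. Thus $f_a(y)>f_a(\hat x)$ for feasible $y$ with $\theta r_j<\|y-\hat x\|\le(1-3\theta)r_j$. By (4.1) these annuli cover a punctured neighborhood of $\hat x$. So $\hat x$ is a strict local minimizer, and Lemma 3.4 applies. ∎

We can now prove the main theorem.

**Theorem 4.4.** *Assume A1, A2 and $n\ge2$.*

1. *For every $q>1$, $\ \dim_HX(f,\Omega)\le n-1+n/(q-1)$.*
2. *If $q\ge n+1$, then for almost every $a$, every run of full-frame MADS converges to a strict local minimizer of (1.1) with quadratic growth, and its poll size tends to zero.*

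*Proof.* Let $Z_j$ be a maximal $\theta r_j$-separated subset of $\Omega$. It has at most $Cr_j^{-n}$ points. For $c\in Z_j$, put $K_c=\Omega\cap B(c,(1-2\theta)r_j)$, and let $A_j(c)\subseteq B(0,\rho)$ be the set of tilts having a $j$-minimizer in $B(c,\theta r_j)$. If $x$ is such a $j$-minimizer, then $W_j(x)\subseteq K_c\subseteq B(x,(1-\theta)r_j)$. Hence

$$E_j\subseteq\bigcup_{c\in Z_j}T(K_c,\theta r_j,\varepsilon_j)\cap A_j(c). \tag{4.3}$$

*Dimension.* Put $h_j=\varepsilon_j/r_j$, a constant multiple of $r_j^{q-1}$. Any tilt within $h_j$ of $T(K_c,\theta r_j,\varepsilon_j)$ belongs to $T(K_c,\theta r_j,3\varepsilon_j)$. By Lemma 4.1, the $h_j$-neighborhood of $E_j$ has measure at most $Cr_j^{-n}h_j$. Taking a maximal $2h_j$-separated subset, we can cover $E_j$ by at most $Cr_j^{-n}h_j^{1-n}$ balls of radius $2h_j$.

If $s>n-1+n/(q-1)$, then $\sum_jr_j^{-n}h_j^{s+1-n}<\infty$, so $\limsup_jE_j$ has zero $s$-dimensional Hausdorff measure. A tilt outside this set avoids $\mathcal E_J$ for all large $J$. Proposition 4.3 now proves part 1. Together with Lemma 4.2, it also proves part 2 for $q>n+1$.

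*The critical exponent.* Let $q=n+1$, so that $h_j\le Cr_j^n$. We first show that $|E_j|\to0$. The sets $\Omega\cap B(c,\theta r_j/3)$, $c\in Z_j$, are disjoint, and by Lemma 3.3 each has measure at least $r_j^n/C$. Define $\omega_j$ to be $\operatorname{diam}A_j(c)$ on the set belonging to $c$, and zero elsewhere, with $\operatorname{diam}\emptyset=0$. By (4.3) and Lemma 4.1,

$$|E_j|\le Ch_j\sum_{c\in Z_j}(\operatorname{diam}A_j(c))^{n-1}\le C\int_\Omega\omega_j^{\,n-1}.$$

Almost every $y\in\Omega$ is an interior point at which $f$ is differentiable. Fix such a $y$, and suppose that $a$ has a $j$-minimizer $x\in B(y,r_j)$, with $j$ large. Comparing $x$ with the point at distance $r_j/2$ from it in the direction $a-\nabla f(y)$ gives
$$\tfrac12r_j\|a-\nabla f(y)\|\le\varepsilon_j+o(r_j),$$
uniformly in $x$ and $a$. Hence $\omega_j(y)\to0$. Since $\omega_j\le2\rho$ and $n\ge2$, dominated convergence gives $|E_j|\to0$.

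These measures need not be summable, so we need a better bound for $E_{J,j}$ when $j$ is much larger than $J$. Suppose $r_j\le r_J/8$, and cover $\Omega$ by $Cr_J^{-n}$ balls $B(c,r_J/8)$ with centers in $\Omega$. If $x\in B(c,r_J/8)$, then
$$W_j(x)\subseteq\Omega\cap B(c,r_J/4)\subseteq B(x,r_J/2).$$
Thus $E_{J,j}$ is covered by the sets $T(\Omega\cap B(c,r_J/4),\theta r_j,\varepsilon_j)$, and Lemma 4.1 yields

$$|E_{J,j}|\le Cr_J^{-n}\,\frac{r_J\,\varepsilon_j}{r_j^2}\le C\lambda^{(n-1)(j-J)}.$$

For every large integer $N$ we therefore have
$$|\mathcal E_J|\le\sum_{j=J}^{J+N}|E_j|+C\lambda^{(n-1)N},$$
with $C$ independent of $J$ and $N$. Letting $J\to\infty$ and then $N\to\infty$ shows that $|\mathcal E_J|\to0$. The tilts that lie in $\mathcal E_J$ for all large $J$ thus form a null set. Proposition 4.3 and Lemma 4.2 complete the proof. ∎

### 4.3. Convergence on Weakly Convex Problems

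We now add the following assumption.

**A3.** $\Omega$ is a convex body, and $f+\frac{\mu-1}2\|\cdot\|^2$ is convex on $\Omega$ for some $\mu\ge1$.

The condition on $f$ holds for $C^{1,1}$ functions and for finite maxima of them.

As in [9], we work with the Moreau envelope
$$F(x)=\min_{y\in\Omega}\big\{f_a(y)+\tfrac\mu2\|y-x\|^2\big\},$$
and we write $p(x)$ for the minimizer. The minimized function is 1-strongly convex. Therefore $p$ is $\mu$-Lipschitz, $\nabla F(x)=\mu(x-p(x))$, and

$$e(y):=f_a(y)-F(y)\ge\tfrac12\|y-p(y)\|^2\qquad(y\in\Omega). \tag{4.4}$$

Suppose that $e(y)\ge r^2/32$, and put $\tilde y=y+s(p(y)-y)$ with $s=r/\sqrt{32e(y)}$. By (4.4) and convexity,

$$\tilde y\in\Omega\cap B(y,r/4),\qquad f_a(\tilde y)\le f_a(y)-r\sqrt{e(y)/32}. \tag{4.5}$$

To describe generic tilts we use Minty's parametrization, as in [11]. Let $P(b)$ be the minimizer of $f(y)+\frac\mu2\|y\|^2-b^Ty$ over $\Omega$, and let $\Psi(b)=b-\mu P(b)$. The map $\Psi$ is Lipschitz and does not depend on $a$, and
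$$\nabla F(x)=\Psi(a+\mu x)-a .$$
By Rademacher's theorem and the area formula, for almost every $a$ the map $\Psi$ has an invertible derivative at each point of $\Psi^{-1}(a)$. Call such a tilt *regular*.

For a regular tilt, the zeros of $\nabla F$ form a compact discrete subset of $\Omega$, so there are finitely many. At each zero $\hat x$, the envelope has a nonsingular symmetric Hessian. If it is positive definite, then $\hat x$ has quadratic growth, because $f_a\ge F$ on $\Omega$ with equality at $\hat x$. Otherwise the Hessian has a negative eigenvalue, and we call $\hat x$ a *saddle*.

When considering a saddle, we normalize so that $\hat x=0$ and $f_a(0)=0$. We let $v$ be a unit eigenvector for a negative eigenvalue, and put
$$g(y)=f_a(y)+\tfrac\mu2\|y\|^2 .$$
This function is convex on $\Omega$, and $g(y)\ge\frac12\|y\|^2$ because $p(0)=0$. The next proof uses the symmetric second difference of [2], applied to $F$ instead of $f_a$.

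**Lemma 4.5.** *Let $0$ be a saddle. There is a $c>0$ such that, for all $y\in\Omega$ near $0$ and all small $r>0$, some $\tilde y\in\Omega\cap B(y,r/2)$ satisfies*
$$f_a(\tilde y)\le f_a(y)-c\,r\max\{r,\sqrt{g(y)}\}.$$

*Proof.* Nonsingularity of the Hessian and (4.4) give $\|y\|\le C\|\nabla F(y)\|\le C\sqrt{e(y)}$ near $0$. Hence
$$g(y)=e(y)+F(y)+\tfrac\mu2\|y\|^2\le Ce(y).$$
If $e(y)\ge r^2/32$, the assertion follows from (4.5).

Otherwise $\|p(y)-y\|\le r/4$, and both $\|y\|$ and $\sqrt{g(y)}$ are at most $Cr$. With $u=rv/(4\mu)$, the expansion of $F$ at $0$ gives
$$F(y+u)+F(y-u)-2F(y)=u^T\nabla^2F(0)u+o(r^2).$$
So for one choice of sign, $\tilde y=p(y\pm u)$ satisfies
$$f_a(\tilde y)\le F(y\pm u)\le F(y)-r^2/C\le f_a(y)-r^2/C.$$
Moreover $\|\tilde y-y\|\le\mu\|u\|+r/4=r/2$. ∎

We must still replace $\tilde y$ by a mesh point. Rounding as in Lemma 3.3 costs $C\delta_j$, which can exceed the gain when $q\le2$. We use Khinchin's flatness theorem instead [15]: *there is a constant $w_n$ such that, if a convex body $K\subset\mathbb{R}^n$ contains no point of $\mathbb{Z}^n$, then $\max_{x\in K}\xi^Tx-\min_{x\in K}\xi^Tx\le w_n$ for some nonzero $\xi\in\mathbb{Z}^n$.*

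**Theorem 4.6.** *Assume A2, A3, $n\ge2$ and $q>2-1/n$. For almost every $a$, the following holds for Haar-almost every orthogonal $G$: every run of full-frame MADS converges to a strict local minimizer of (1.1) with quadratic growth. If $q>2$, it holds for every orthogonal $G$.*

*Proof.* Fix a regular tilt. By Lemma 3.1, any run has a subsequence of minimal frame centers whose levels tend to infinity and which converges to some $\hat x$. If $e(\hat x)>0$, then (4.5) with $r=r_j$ contradicts Lemma 3.3, since $\delta_j=o(r_j)$. Hence $e(\hat x)=0$ and $\nabla F(\hat x)=0$. If $\hat x$ is not a saddle, Lemma 3.4 finishes the proof. As there are finitely many saddles, it suffices to exclude a given one, normalized as above, for almost every $G$.

*Sublevel sets.* Let $K_t=\{z\in\Omega:g(z)\le t^2\}\subseteq B(0,\sqrt2\,t)$. This convex set contains $0$. For small $t$ it contains a ball of radius $t^2/C$, obtained by contracting a fixed ball in $\Omega$ toward $0$. It also contains a point $z_t$ with $\|z_t\|\ge t/C$. To see this, let $z_t=p(\mu^{-3/2}tv)$. Then $\|z_t\|\le\mu^{-1/2}t$ and $f_a(z_t)\le F(\mu^{-3/2}tv)\le-t^2/C$. Hence $g(z_t)\le t^2$, while $g(z_t)\ge0$ gives the lower bound on $\|z_t\|$. For $i\ge i_0$, with $i_0$ large, put $v_i=z_{r_i}/\|z_{r_i}\|$. These vectors depend neither on $G$ nor on the run.

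*A convex set of improving points.* Let $y$ be a minimal frame center of large level $j$, close to $0$. Let $i$ be the largest index with $i\le j$ and $r_i^2\ge g(y)$, and put $t=r_i$. Then $i\ge i_0$ and $\lambda t\le\max\{r_j,\sqrt{g(y)}\}$. Lemma 4.5 gives a point $\tilde y\in\Omega\cap B(y,r_j/2)$ with
$$f_a(\tilde y)\le f_a(y)-c\lambda r_jt,\qquad\|\tilde y\|\le2t .$$
Fix $\gamma\in(0,1/8]$ with $(1+8\mu)\gamma<c\lambda$, and let $\eta=\gamma r_j/t$. Every point $y'$ of the convex body $Y=(1-\eta)\tilde y+\eta K_t$ is feasible and satisfies
$$\|y'-\tilde y\|\le4\eta t\le r_j/2,\qquad g(y')\le g(\tilde y)+\eta t^2 .$$
Consequently
$$f_a(y')\le f_a(\tilde y)+\eta t^2+\mu\|\tilde y\|\,\|y'-\tilde y\|\le f_a(\tilde y)+(1+8\mu)\gamma r_jt<f_a(y).$$
Since $Y\subseteq B(y,r_j)$, it contains no point of $y+\delta_jG\mathbb{Z}^n$.

*A Diophantine condition.* By the flatness theorem, there is a nonzero $\xi\in\mathbb{Z}^n$ such that $(G\xi)^Tz$ varies by at most $w_n\delta_j/\eta$ over $z\in K_t$. Using the ball and the points $0$ and $z_t$, we obtain

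$$\|\xi\|\le\frac{C\delta_j}{r_jr_i},\qquad |v_i^TG\xi|\le\frac{C\delta_j}{r_j}, \tag{4.6}$$

where $C$ is independent of $G$ and of the run. If $q>2$, the first inequality is impossible for large $j$, whatever $G$ is.

In general, $G\xi/\|\xi\|$ is uniformly distributed on the sphere under Haar measure. For fixed $\xi$, the second inequality therefore has probability at most $C\delta_j/(r_j\|\xi\|)$. Since $\sum_{0<\|\xi\|\le R}\|\xi\|^{-1}\le CR^{n-1}$, the probability that (4.6) has a nonzero solution for some $i_0\le i\le j$ is at most

$$C\sum_{i\le j}\frac{\delta_j^n}{r_j^nr_i^{n-1}}\le Cr_j^{\,qn-2n+1}.$$

This is summable in $j$ because $q>2-1/n$. By the Borel–Cantelli lemma, for almost every $G$ there is no minimal frame center of large level near the saddle. ∎

## 5. Examples

We give three examples, in the spirit of the tightness results for pattern search in [4]. The first shows that dense directions do not suffice. The other two show that the exponents $2-1/n$ and $n+1$ cannot be lowered.

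### 5.1. An example where all poll directions miss the negative curvature

Let $q=2$, $G=I$, $a=0$, $x_0=0$, and

$$\Omega=\{x\in[-1,1]^3: x_3\ge|x_2-\sqrt2\,x_1|\},\qquad f(x)=x_3-\tfrac12\|x\|^2 .$$

Since $\sqrt2$ is irrational, every feasible $y\in P_j(0)$ has $y_3\ge\delta_j=r_j^2$. Hence $f(y)\ge r_j^2/2>0$, and all iterations fail.

Every unit hypertangent vector at $0$ is a limit of normalized feasible poll directions. The set $\Omega$ is a convex body and $\nabla^2f=-I$ is nonsingular. Yet $v=(1,\sqrt2,0)^T$ is a feasible direction with $v^T\nabla f(0)=0$ and $v^T\nabla^2f(0)v=-3$.

This contradicts Theorems 4.8 and 4.9 of [2], as stated in the version cited. In the proof of the former, a factor equal to the step length is lost between equations (4.5) and (4.6) of that paper. With a smaller coefficient in place of $\frac12$, the example applies to any frames in $\delta\mathbb{Z}^n$ of radius $O(\sqrt\delta)$, including those of LTMADS and OrthoMADS.

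### 5.2. An example where MADS stalls for almost every mesh orientation

Let $\Omega=[-1,1]\times[0,1]^{n-1}$ and $f(x)=x_2+\dots+x_n-x_1^2$. For $\|a\|\le\frac12$, the point $\hat x=-\frac12a_1e_1$ is not a local minimizer. If $\hat x+u\in\Omega$, then
$$f_a(\hat x+u)-f_a(\hat x)\ge\tfrac12\|(u_2,\dots,u_n)\|-u_1^2 .$$
An improving displacement of length at most $r_j$ must therefore make an angle $O(r_j)$ with $\pm e_1$. For a fixed displacement rotated by a Haar-distributed $G$, this has probability $O(r_j^{n-1})$.

Suppose that the frame of level $j$ consists of $N_j$ predetermined displacements of length at most $r_j$, rotated by $G$, and that $\sum_jN_jr_j^{n-1}<\infty$. By the Borel–Cantelli lemma, for almost every $G$ there is a level $\ell_0$ such that, for all $\|a\|\le\frac12$, the run started at $\hat x$ and level $\ell_0$ never moves.

For full frames, $N_j$ is of order $r_j^{-(q-1)n}$, so the series converges when $q<2-1/n$. Theorem 4.6 therefore fails for every such $q$. The example also shows that, as $q\downarrow2-1/n$, the number of poll points in Theorem 4.6 approaches the smallest growth exponent possible for predetermined frames.

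### 5.3. An example where MADS converges to a nonminimizer for an open set of tilts

**Proposition 5.1.** *Let $n\ge2$, $q>1$, $\tau$, $G$ and $\epsilon>0$ be given, and let $\Omega=B(0,10)$. There are a Lipschitz function $f$, a level $\ell_0$ and a set of tilts $A$ with the following properties.*

1. *For each $a\in A$, the run from $x_0=0$ that takes a best frame point at each success and never coarsens converges to an interior point $\hat x$ with*
$$\liminf_{y\to\hat x}\frac{f_a(y)-f_a(\hat x)}{\|y-\hat x\|}<0 .$$
2. *If $q<n+1$, then $A$ is a cube. Otherwise $\dim_HA\ge n-1+n/(q-1)-\epsilon$.*

In the construction, the iterates follow a path with many gates and stop at the gate that matches $a_1$. From that gate an almost level exit, too narrow for the current mesh, leads to a smaller copy of the path. When lengths shrink by a factor $R$, there is room for about $R^n$ gates, while hiding the exit requires knowing $a_1$ more accurately by a factor $R^{q-1}$.

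*Proof.* By rotation we may take $G=I$. Choose an integer $K$ so large that $R=\lambda^{-K}$ satisfies $R\ge200\sqrt n$ and $R^{q-1}\ge100$. Put
$$s_i=r_{iK}=R^{-i},\qquad d_i=\delta_{iK}=R^{-qi},\qquad h_i=d_{i+1}/s_i .$$
For $i\ge1$ we have $d_i\le s_i/100$, so we can choose a multiple $\sigma_i$ of $d_i$ in $[0.89s_i,0.9s_i]$. All tilts will lie in $[0,h_1]^n$, so $\|a\|\le\frac12$.

*Step 1: a template path in $\mathbb{Z}^n$.* Let $T=\lceil3R\rceil$, $N=\lfloor R/(100\sqrt n)\rfloor$ and $M=N^n$. Begin with $p_t=-te_1$ for $0\le t\le T$. Then visit the points
$$p_T+20(-z_1,z_2,\dots,z_n),\qquad z\in\{0,\dots,N\}^n,$$
in back-and-forth order, starting at $z=0$ with $z_2$ varying fastest. Join consecutive points by edges of 20 unit steps.

At least $M$ of these edges are parallel to $e_2$. Select $M$ of them. If a selected edge has midpoint $c$ and is traversed in direction $u=\pm e_2$, replace its point $c+u$ by the three points $c+e_1$, $c+e_1+u$, $c+e_1+2u$, and call $c$ a *gate*. The resulting path $p_0,\dots,p_m$ has the following properties.

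- (a) Consecutive points are at distance 1. All other pairs are at distance at least $\sqrt2$.
- (b) Points after $p_T$ lie within $R/5+1$ of $p_T$ and have first coordinate at most $1-T$.
- (c) Gates are at least 20 apart. Points within distance 9 of a gate $c$ have first coordinate at least $c_1$.

*Step 2: a tree of paths.* Each node $\nu$ of generation $i\ge1$ has a root $o_\nu$ and a closed interval $I_\nu$ of length $h_i$, with right endpoint $\beta_\nu$. Its *path* consists of $o_\nu$ followed by the points
$$o_\nu+d_ie_2+\sigma_ip_t,\qquad1\le t\le m.$$
Those with $1\le t\le T$ form its *floor*.

The single node of generation 1 has root $0$ and interval $[0,h_1]$. Every node has $M$ children, rooted at the gates of its path. Their intervals are equally spaced in $I_\nu$, from left to right in the order of the gates, and the first and last share an endpoint with $I_\nu$. All paths of generation $i$ lie in $d_i\mathbb{Z}^n$.

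Let $S_\nu$ be the union of the paths of $\nu$ and its descendants, and let $S$ be the union of all paths. By (b), the path of $\nu$ lies within $3s_{i-1}$ of $o_\nu$. Summing over generations and using (b) again, we get

$$S_\nu\subseteq B(o_\nu,4s_{i-1}),\qquad e_1^T(z-o_\nu)\le-2s_{i-1}\ \text{ for } z\in S_\nu \text{ other than the root and floor of }\nu. \tag{5.1}$$

Let $x$ be on the path of $\nu$, and let $\nu'$ be a child with root $c\ne x$. Then

$$\operatorname{dist}(x,S_{\nu'})\ge\min\{\|x-c\|,2s_i\}-d_{i+1}. \tag{5.2}$$

Indeed, by (c), either $\|x-c\|\ge8s_i$ or $e_1^Tx\ge e_1^Tc$. In the first case (5.1) suffices. In the second, use (5.1) and the fact that the floor of $\nu'$ lies within $d_{i+1}$ of the ray $c-\mathbb{R}_+e_1$.

Partition $S_\nu$ into *pieces*: the sets $S_{\nu'}$ of its children and the remaining single points. By (a), (c), (5.1) and (5.2), distinct pieces are at least $0.8s_i$ apart.

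*Step 3: the objective.* Define $\psi$ on $S$ by $\psi(0)=0$ and the following increments along the path of a node $\nu$ of generation $i$.

| Step | Increment of $\psi$ |
|---|---|
| each of the first $T$ steps | $-(\beta_\nu+h_i)\sigma_i$ |
| the step leaving the root of a child $\nu'$ | $\beta_{\nu'}\sigma_i$ |
| the last step | $-7ms_i$ |
| every other step | $-\sigma_i$ |

On $S_\nu$ we have $|\psi-\psi(o_\nu)|\le8m(s_i+s_{i+1}+\cdots)\le9ms_i$. Any two distinct points of $S$ lie in different pieces of some $S_\nu$. Hence $\psi$ is Lipschitz with constant $\Lambda=23m$. Put $L=11(\Lambda+2)+1$ and
$$f(y)=\inf_{z\in S}\{\psi(z)+L\|y-z\|\}.$$
Then $f$ is $L$-Lipschitz, $f=\psi$ on $S$, and

$$f_a(y)\ge\inf_{z\in S}\{f_a(z)+(L-1)\|y-z\|\}. \tag{5.3}$$

Suppose that $a_1\in I_\nu$. Along the path of $\nu$, each floor step changes $f_a$ by $(a_1-\beta_\nu-h_i)\sigma_i<0$, with an additional term $-a_2d_i\le0$ on the first step. The step leaving the root of a child $\nu'$ changes $f_a$ by $(\beta_{\nu'}-a_1)\sigma_i$. All other steps strictly decrease $f_a$. The floor formula also shows that, for $z$ on the floor of any child with root $c$,

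$$f_a(z)\ge f_a(c)-2h_iT\sigma_{i+1}-d_{i+1}\ge f_a(c)-7d_{i+1}. \tag{5.4}$$

*Step 4: the best poll point.* Let $a_1\in I_\nu$, let $x$ be on the path of $\nu$, and let $V$ consist of $x$ and its neighbors on that path. We claim that

$$f_a(y)>\min_Vf_a\qquad\text{for all } y\in\big(\tau d_{i+1}\mathbb{Z}^n\cap B(x,s_i)\big)\setminus V. \tag{5.5}$$

It suffices to show that each term in (5.3) is at least $\min_Vf_a+d_{i+1}$. There are three cases.

- If $z\in V$, then $y$ and $z$ are distinct points of $\tau d_{i+1}\mathbb{Z}^n$, and the bound follows.
- If $\|z-x\|\ge1.1s_i$, then $\|y-z\|\ge\|z-x\|/11$. Since $f_a$ is $(\Lambda+1)$-Lipschitz on $S$, the term is at least $f_a(x)+\|z-x\|$.
- Any other $z$ lies in $S_\nu$, because points of $S\setminus S_\nu$ are at least $0.8s_{i-1}$ from $x$. It is not on the path of $\nu$, whose points outside $V$ are at least $\sqrt2\sigma_i-d_i\ge1.24s_i$ from $x$. So $z\in S_{\nu'}\setminus\{c\}$ for a child $\nu'$ with root $c$, and (5.2) forces $c\in V$. By (c) and (5.1), $z$ is on the floor of $\nu'$. Its second coordinate is then congruent to $d_{i+1}$ modulo $\tau d_{i+1}$, so $\|y-z\|\ge d_{i+1}$. By (5.4), the term is at least $f_a(c)+(L-8)d_{i+1}$.

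This proves (5.5).

*Step 5: the run.* Let $\mathcal C$ be the set of numbers that belong to an interval of every generation, and let $A=\mathcal C\times[0,h_1]^{n-1}$. If $M\ge R^{q-1}$, the children's intervals cover their parent's. Otherwise the intervals of each generation are disjoint. In both cases, a point of $\mathcal C\cap I_\nu$ lies in the interval of some child of $\nu$.

Take $a\in A$ and $\ell_0=K$. Suppose the run is at $o_\nu$ at level $iK$, where $\nu$ has generation $i$ and $a_1\in I_\nu$. This is true initially. For $x$ on the path of $\nu$, the frames of levels $iK,\dots,(i+1)K-1$ lie in $\tau d_{i+1}\mathbb{Z}^n\cap B(x,s_i)$. The frame of level $iK$ contains the neighbors of $x$.

By (5.5), the run follows the path until it reaches the first gate whose child $\nu'$ has $\beta_{\nu'}\ge a_1$. There it has $K$ consecutive failures. Since the children's intervals are ordered and one of them contains $a_1$, we have $a_1\in I_{\nu'}$. The run is now at $o_{\nu'}$ at level $(i+1)K$, and the argument repeats. By (5.1), the iterates converge to a point $\hat x\in B(0,4)$.

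Each step taken in generation $i$ changes $f_a$ by at most $2s_i$. Thus $f_a(\hat x)\ge f_a(o_\nu)-4ms_i$ for the visited node $\nu$ of generation $i$. The last point $z_\nu$ of its path, which the run never reaches, satisfies $f_a(z_\nu)\le f_a(o_\nu)-5ms_i$ and $\|z_\nu-\hat x\|\le8Rs_i$. The lower limit in part 1 is therefore at most $-m/(8R)$.

*Step 6: the size of $A$.* As $K\to\infty$, $\log M/\log R\to n$. If $q<n+1$, then $M\ge R^{q-1}$ for large $K$, and $A=[0,h_1]^n$. Otherwise $\mathcal C$ is a self-similar Cantor set with $M$ disjoint parts of ratio $R^{1-q}$. The standard formulas for self-similar sets and products [13] give
$$\dim_HA\ge n-1+\frac{\log M}{(q-1)\log R},$$
which proves part 2 for large $K$. ∎

Theorem 4.4 and Proposition 5.1 together give the following.

**Corollary 5.2.** *Fix $n\ge2$, $q>1$, $\tau$ and $G$. The set $X(f,\Omega)$ is null for all problems satisfying A1 and A2 if and only if $q\ge n+1$. Moreover, over these problems,*
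$$\sup_{f,\Omega}\ \dim_HX(f,\Omega)=\min\Big\{n,\ n-1+\frac n{q-1}\Big\}.$$

## 6. Concluding Remarks

Full frames produce asymptotically dense directions for every $q>1$, but generic local optimality depends on how quickly they become dense. On Lipschitz problems satisfying A1 it is guaranteed exactly when $q\ge n+1$. The guarantee is then deterministic once the tilt is fixed, and covers the entire sequence of iterates from every starting point. On weakly convex problems over convex bodies, the usual exponent $q=2$ is enough for almost every tilt and mesh orientation.

Two questions remain open. We have not decided the endpoint $q=2-1/n$ in Theorem 4.6. Also, an unsuccessful full poll involves on the order of $(\Delta^p)^{-(q-1)n}$ points. Section 5.2 identifies the smallest possible growth exponent for predetermined frames in the weakly convex case. We do not know it for Lipschitz problems, where Theorem 4.4 uses the exponent $n^2$.
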